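\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MISE}{\mathrm{MISE}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\title{Efficient Estimation of Spot Volatility with Microstructure Noise\\ Without a Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact asymptotics of the smallest mean integrated squared error with which the spot variance can be recovered from noisy high-frequency prices. The minimum is over all estimators, including those that know the law of the data. The volatility is locally self-similar with some index $H\in(0,1)$: it may be an It\^o semimartingale, a rough process or a pure-jump process, and leverage is allowed. In every such model, Gaussian or not, the best one-sided estimator has asymptotically $2H+1$ times the error of the best two-sided estimator. Next, we show that the model need not be known. A single one-sided estimator attains the one-sided bound in all these models, and for each $\varepsilon>0$ a single two-sided estimator attains the two-sided bound in all of them up to the factor $1+\varepsilon$. As an application, we measure how far the pre-averaging estimator with exponential kernel is from full efficiency.
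\end{abstract}

\section{Introduction}
High-frequency log-prices are commonly described as noisy observations of a process
\begin{equation}\label{model}
dX_t=\mu_t\,dt+\sqrt{c_t}\,dW_t,
\end{equation}
where $W$ is a Brownian motion and the spot variance $c$ is a latent stochastic process. This paper is about how accurately the path of $c$ can be recovered, and how much one has to know about its dynamics to reach that accuracy.

The classical optimality results compare estimators within a given class. \cite{NF} found the best ARCH filter for a diffusion and observed that signed returns help when there is leverage. \cite{Nelson} extended the analysis to ARCH smoothers, and \cite{FN} studied rolling windows, arriving at exponential weights. \cite{FL} proved that $e^{-|x|}/2$ is the best kernel for Brownian-driven volatility, and also considered fractional volatility. Our starting point is \cite{FW}, who combined kernels with pre-averaging and showed that the exponential kernel remains the best one under microstructure noise, leverage and jumps. They stressed that two-sided kernels outperform one-sided ones. More recently, \cite{BFZ} enlarged the range of price jumps that kernel estimators can tolerate, and \cite{LP} obtained efficiency bounds within a class of score-driven filters.

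Comparisons with all estimators have mostly concerned parametric or deterministic volatility. \cite{GJ} computed the Fisher information under noise. \cite{HMS} constructed wavelet estimators that adapt to unknown smoothness, with near-minimax rates. \cite{Reiss} proved asymptotic equivalence to a white noise model, for deterministic volatility smoother than a Brownian path. These results leave three questions. Can any estimator beat the best kernel? How much is gained by looking at both sides? And since the best procedure changes with the volatility model, what is lost when that model is unknown?

Our first objective is to answer the first two questions. If the law of the data were known, the best one-sided and two-sided estimators would be the conditional means of $c_t$ given the past and given the whole sample. Theorem \ref{thm1} gives the exact asymptotic errors of both. Their ratio is $2H+1$, where $H$ is the local scaling index of the volatility. It does not depend on the noise, the leverage, the volatility of volatility, or the distribution of the volatility shocks.

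This factor has precedents for a signal observed in independent white noise. There, \cite{GSV} combined their derivative formula for mutual information with the theorem of \cite{Duncan} to show that the filtering error is an average of smoothing errors. For fractional Gaussian signals, \cite{CK} computed the filtering error, and the factor $2H+1$ appears in \cite{KMC}. Volatility is a harder signal. It may be driven by the same Brownian motion that produces the estimation error, it need not be Markov, and its later behavior may encode its earlier path. We deal with this by adding a few fictitious observations to the sample. The information they bring is bounded by the two-sided error, but can be computed from one-sided quantities alone.

Our second objective is the third question. Theorem \ref{thm2} shows that, to first order, nothing is lost. We construct estimators that use neither $H$ nor the type of the volatility process, and that match the conditional means of the true model. The match is exact for the one-sided problem and within any prescribed factor $1+\varepsilon$ for the two-sided one. The construction draws on minimum complexity estimation \citep{BC}, exponential weighting \citep{Catoni} and, in spirit, universal denoising \citep{DUDE}. The main obstacle is that under leverage the data cannot be split into independent training and validation samples. We show that their dependence has negligible relative entropy.

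Section \ref{sec2} gives the setting and the two theorems. Section \ref{sec3} evaluates the bounds in three families of models, and Section \ref{sec4} concludes. The proofs are in the appendices.

\section{The Setting, Estimators, and Main Results}\label{sec2}
We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ carrying a Brownian motion $W$ and an independent, possibly multivariate, L\'evy process $L$. Both are adapted, and the increments of $(W,L)$ after $t$ are independent of $\mathcal F_t$. The process $X$ follows \eqref{model} with $X_0=0$, and we observe
\[
Y_i=X_{i/n}+\epsilon_i,\qquad i=1,\dots,n.
\]
The $\epsilon_i$ are i.i.d.\ $\mathcal N(0,\gamma_n)$ and independent of $\mathcal F_\infty$. The variances $\gamma_n$ are known and bounded, with $n\gamma_n\to\infty$; a constant $\gamma_n=\gamma$ is the main case. The effective sample size is
\[
N=\sqrt{n/\gamma_n}.
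\]
We write $\|\cdot\|$ for the norm of $L^2[0,1]$. In the assumptions, $0\le t<t+b\le1$.

\begin{assumption}\label{A1}
The drift $\mu$ is bounded and progressively measurable. The process $c$ is adapted and c\`adl\`ag, with values in a known compact interval $\KK\subset(0,\infty)$. For some $H\in(0,1)$ and $q>2/(2H+1)$,
\[
\E\sup_{0\le s\le b}|c_{t+s}-c_t|^q\le Cb^{qH}.
\]
\end{assumption}

Values $q<2$ are allowed, which is needed for pure-jump volatility. Next, let
\[
W^{t,b}_u=b^{-1/2}(W_{t+bu}-W_t),\qquad G^{t,b}_u=\int_0^u(u-v)^{H-1/2}\,dW^{t,b}_v .
\]

\begin{assumption}\label{A2}
There are bounded adapted c\`adl\`ag processes $\zeta,\lambda$, with $\E\int_0^1\lambda_t^2dt>0$, such that, as elements of $L^2[0,1]$,
\begin{equation}\label{tangent}
b^{-H}(c_{t+bu}-c_t)=A^{t,b}_u+\zeta_tG^{t,b}_u+\lambda_tV^{t,b}_u+\mathcal E^{t,b}_u,
\end{equation}
where:
\begin{enumerate}
\item $V^{t,b}=\Phi_b\big((L_{t+s}-L_t)_{s\le b}\big)$ for measurable maps $\Phi_b$, and $V^{0,b}$ converges in law in $L^2[0,1]$, as $b\to0$, to a limit $V$ that is not deterministic;
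\item $A^{t,b}$ is $\mathcal F_t$-measurable and $C^2$ on $(0,1]$, and $\sup_{t,b}\E\|A^{t,b}\|_*^2<\infty$, where $\|A\|_*^2=\int_0^1\big(A_u^2+u^4(A''_u)^2\big)\,du/u$;
\item for almost every $s$, $\|\mathcal E^{t,b}\|\to0$ in probability as $(t,b)\to(s,0)$.
\end{enumerate}
\end{assumption}

The first three terms of \eqref{tangent} are the effect of the past, the leverage effect, and the shocks specific to the volatility. No rate of convergence is required, and $V$ may have infinite variance. Examples are given in Section \ref{sec3}.

\subsection{The efficiency bounds}
For an estimator $a=(a_t)_{t\le1}$, let $\MISE(a)=\E\int_0^1(a_t-c_t)^2dt$. Among one-sided estimators and among all estimators, respectively, it is minimized by the filter and the smoother of the true model:
\[
c^F_t=\E(c_t\mid Y_i,\ i\le nt),\qquad c^S_t=\E(c_t\mid Y_1,\dots,Y_n).
\]
Let $\mathcal I(s)$ be the mutual information, in nats, between $V$ and $(\sqrt s\int_0^uV_vdv+B_u)_{u\le1}$, where $B$ is an independent Brownian motion. Set
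\[
\nu=\frac1{2H+1},\qquad \kappa=\sup_{s>0}s^{-\nu}\mathcal I(s),\qquad
\mathcal R=2\kappa\,\E\int_0^1|\lambda_t|^{2\nu}\big(8c_t^{3/2}\big)^{1-\nu}dt .
\]

\begin{theorem}\label{thm1}
Under Assumptions \ref{A1} and \ref{A2}, we have $0<\kappa<\infty$ and, as $n\to\infty$,
\[
N^{\frac{2H}{2H+1}}\,\MISE(c^F)\longrightarrow\mathcal R,\qquad
N^{\frac{2H}{2H+1}}\,\MISE(c^S)\longrightarrow\frac{\mathcal R}{2H+1}.
\]
If $s^{-\nu}\mathcal I(s)$ has a limit as $s\to\infty$, this limit is $\kappa$.
\end{theorem}

\begin{remark}
The bounds hold in each model separately, with no regularity condition on the estimator. They therefore leave no room for superefficiency, unlike a minimax bound. The leverage loading $\zeta$ and the memory term $A$ do not appear in $\mathcal R$.
\end{remark}

\subsection{Estimators that do not use the model}\label{sec22}
Let $r=\lfloor n/N\rfloor$ and $\Delta=r/n\sim1/N$. \emph{Block} $k\ge0$ is the time interval $(k\Delta,(k+1)\Delta]$ together with its $r$ observations. For a \emph{stretch} of $m$ consecutive blocks, with observations $Y'_1,\dots,Y'_{mr}$, set
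\[
y_j=\sqrt{\frac{2n}{mr}}\sum_{i=1}^{mr-1}\sin\Big(\frac{\pi ij}{mr}\Big)(Y'_{i+1}-Y'_i),\qquad
g_j=4n\gamma_n\sin^2\Big(\frac{\pi j}{2mr}\Big),
\]
\[
S(a)=\frac{\sum_{j=1}^{m^2}(a+g_j)^{-2}(y_j^2-g_j)}{\sum_{j=1}^{m^2}(a+g_j)^{-2}},\qquad a\in\KK.
\]
This is a local spectral estimator in the manner of \cite{Reiss}. We also let $T_k$ be the statistic $y_2^2-g_2$ computed on block $k$ alone, that is, with $m=1$. It is a debiased squared pre-averaged return.

In place of a family of kernels and bandwidths, we use a countable family of local procedures, which we call \emph{programs}. A program $\omega$ has two parts.
\begin{itemize}
\item[(i)] The \emph{header} contains positive integers $m,d,n_0,M$, a step function $\hat\xi:[0,1]\to\mathbb Q^3$ with rational breakpoints, and a finite list of \emph{rules} $\Psi_1,\dots,\Psi_K$. A rule is a polynomial map $\mathbb R^3\times\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with rational coefficients. Its value is identified with a step function on $[0,1]$ having $d$ equal steps. We call $m$ the \emph{order} of the program.

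The header fixes a partition of time. A \emph{cell} is one validation block followed by a stretch of $m$ training blocks. A \emph{window} consists of $d$ subwindows of $n_0$ cells each. We denote its length by $b$ and put $\tau=(Nb)^{-1/2}$.

\item[(ii)] The \emph{body} gives, for each window, an integer level $z$ and either an index $i\le K$ or a \emph{patch}. A patch is a step function $f:[0,1]\to\sqrt M\,\mathbb Z$ whose steps have lengths of the form $2^{-j}/M$, $j\ge0$. A window that extends past time $1$ must carry a patch.
\end{itemize}
On the $l$th subwindow of a window, let $\hat X_l$ be $b^{-1/2}$ times the difference between the means of $Y$ over the last and the first training block. Let $\hat Z_l=(\bar S_l/\tau-z)/d$, where $\bar S_l$ is the mean of $S(a)$ over the stretches of the subwindow and $a$ is the point of $\KK$ nearest to $\tau z$. At time $t+bu$ in the window $(t,t+b]$, form
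\[
\tau\big(z+\Psi_i(\hat\xi_t,\hat X,\hat Z)(u)\big)\qquad\text{or}\qquad\tau\big(z+f(u)\big).
\]
Averaging this function over each cell and projecting on $\KK$ gives the \emph{output} $a^\omega$. Its value on block $k$ is denoted by $a_k^\omega$. The output never uses the validation blocks. A program is \emph{causal} if the $l$th coordinate of each rule involves only $\hat\xi_t$ and $(\hat X_{l'},\hat Z_{l'})_{l'<l}$. In that case $a^\omega_k$ uses only blocks before $k$.

We write programs as strings in a fixed finite alphabet, with integers in binary. The levels are recorded by their successive differences. A patch is recorded by the exponents $j$ and the successive differences of $f/\sqrt M$. Let $|\omega|$ be the length of the string, multiplied by a fixed constant large enough that
\begin{equation}\label{kraft}
\sum_\omega e^{-|\omega|}\le1 .
\end{equation}

The one-sided estimator $\hat c^F$ takes on block $k$ the value
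\begin{equation}\label{filter}
\sum_{\omega\text{ causal}}\pi_k(\omega)\,a_k^\omega,\qquad
\pi_k(\omega)\propto\exp\Big(-|\omega|-\theta\sum_{l<k}(T_l-a_l^\omega)^2\Big),
\end{equation}
where the weights sum to one. The two-sided estimator $\hat c^{S,m}$ is the output of a program of order $m$ that minimizes
\begin{equation}\label{smoother}
\sum_{k\in\mathcal V}(T_k-a_k^\omega)^2+m|\omega|,
\end{equation}
where $\mathcal V$ is the set of validation blocks in $[0,1]$. A minimizer exists because only finitely many strings have a given length. Ties are broken alphabetically.

\begin{theorem}\label{thm2}
There are constants $\theta_0,m_0,C_0>0$, depending only on $\KK$, with the following property. Fix $\theta\in(0,\theta_0]$ and $m\ge m_0$. Then, in every model satisfying Assumptions \ref{A1} and \ref{A2},
\[
\lim_{n\to\infty}\frac{\MISE(\hat c^F)}{\MISE(c^F)}=1,\qquad
\limsup_{n\to\infty}\frac{\MISE(\hat c^{S,m})}{\MISE(c^S)}\le1+\frac{C_0}m .
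\]
\end{theorem}

\begin{remark}
Since $\MISE(a)-\MISE(c^S)=\E\int_0^1(a_t-c^S_t)^2dt$, the estimator $\hat c^{S,m}$ approximates the smoother of the true model itself, with a mean squared distance that is asymptotically at most the fraction $C_0/m$ of the smoother's error. The choice of $m$ involves no knowledge of $H$, $V$, $\zeta$ or $\lambda$.
\end{remark}

\begin{remark}
Here is the idea behind the two theorems. The relevant time scale is $h=N^{-\nu}$. On a window of length $Mh$, the problem resembles that of observing $V$ in white noise, and its Bayes rule can be approximated by a polynomial. To apply that rule one needs the initial level and the memory term, which can be written down with $o(M)$ symbols. The window carries information of order $M$, so this description is asymptotically free. The total information grows like $N^\nu$. The one-sided error is proportional to this information divided by $N$, and the two-sided error to its derivative in $N$. This accounts for the ratio $1/\nu$.
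\end{remark}

\section{An Application: Explicit Bounds and the Exponential Kernel}\label{sec3}
Let $\tilde\mu,\tilde\sigma,\rho$ be bounded adapted c\`adl\`ag processes with $|\rho|\le1$, and let $F:\mathbb R\to\KK$ have two bounded derivatives. In the first two models below, $L$ is a Brownian motion and $d\widetilde W=\rho\,dW+\sqrt{1-\rho^2}\,dL$.
\begin{itemize}
\item[(a)] \emph{Semimartingale volatility.} The process $c$ takes values in $\KK$ and
\[
dc_t=\tilde\mu_tdt+\tilde\sigma_td\widetilde W_t+\int\tilde\delta(t,z)(\mathfrak p-\mathfrak q)(dt,dz).
\]
Here $\mathfrak p$ is a Poisson measure with compensator $\mathfrak q=dt\otimes\Pi(dz)$, and $\tilde\delta$ is predictable with $|\tilde\delta(t,z)|\le\bar\delta(z)$ and $\int\bar\delta^2d\Pi<\infty$.
\item[(b)] \emph{Rough or long-memory volatility.} We have $c=F(v)$, where
\[
v_t=v_0+\int_0^t(t-s)^{H-1/2}(\tilde\mu_sds+\tilde\sigma_sd\widetilde W_s),\qquad H\in(0,1).
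\]
\item[(c)] \emph{Pure-jump volatility.} We have $c=F(v)$ and $dv_t=\tilde\mu_tdt+\tilde\sigma_{t-}dL_t$. Here $L$ has no Gaussian part and, for some $\alpha\in(1,2)$, its L\'evy measure satisfies $\Pi(|x|>y)\le Cy^{-\alpha}$ for all $y>0$, while $b^{-1/\alpha}L_{b\,\cdot}$ converges in law to a nondegenerate $\alpha$-stable process as $b\to0$. Tempered stable processes are an example.
\end{itemize}

\begin{corollary}\label{cor}
Provided $\E\int_0^1\lambda_t^2dt>0$, Theorems \ref{thm1} and \ref{thm2} apply to these models, with
\begin{align*}
&\text{\rm(a)}\quad H=\tfrac12,&&\lambda=\tilde\sigma\sqrt{1-\rho^2},&&\kappa=\tfrac12;\\
&\text{\rm(b)}\quad H\text{ as given},&&\lambda=F'(v)\tilde\sigma\sqrt{1-\rho^2},&&\kappa=\frac{\Gamma(H+1/2)^{2\nu}}{2\sin(\pi\nu)};\\
&\text{\rm(c)}\quad H=1/\alpha,&&\lambda=F'(v)\tilde\sigma,&&V\text{ the stable limit}.
\end{align*}
In particular, in model {\rm(a)} with $\gamma_n=\gamma$,
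\begin{equation}\label{sm}
n^{1/4}\inf_a\MISE(a)\longrightarrow\sqrt2\,\gamma^{1/4}\,\E\int_0^1|\tilde\sigma_t|\sqrt{1-\rho_t^2}\;c_t^{3/4}\,dt .
\end{equation}
\end{corollary}

\begin{remark}
With the exponential kernel and the optimal local bandwidth, the estimator of \citet[Section 3]{FW} has asymptotic variance $|\tilde\sigma_t|\Theta_t^{1/2}$ at time $t$, in their notation. For triangular pre-averaging weights and the optimal pre-averaging window, their formulas give $\Theta_t\approx2.136\,c_t^{3/2}\gamma^{1/2}$. This variance is about $1.03/\sqrt{1-\rho_t^2}$ times the contribution of time $t$ to \eqref{sm}. Without leverage it is thus about $3\%$ above the bound for all estimators, and at $\rho=-0.5$ about $19\%$ above. Jumps of $c$ add no term to \eqref{sm}.
\end{remark}

\begin{remark}
The benefit of two-sided estimation depends strongly on the model. It halves the error in (a). For rough volatility with $H=0.1$ it removes only one sixth of the error. In (c) it divides the error by $1+2/\alpha$. We do not know $\kappa$ in closed form in that case, but the ratio does not depend on it.
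\end{remark}

\section{Conclusions}\label{sec4}
We have obtained exact one-sided and two-sided efficiency bounds for spot volatility in a class of models that includes semimartingale, rough and pure-jump volatility. The bounds differ by the factor $2H+1$, and both can be approached without knowing which model generated the data.

The results have limits. The price is continuous, the noise is Gaussian with known variance, and $c$ stays in a known compact interval. A single two-sided estimator is shown to be efficient only up to the factor $1+C_0/m$. Finally, \eqref{filter} and \eqref{smoother} range over all programs. They establish what is statistically attainable and are not practical algorithms.

\appendix
\section{Proof of the Lower Bounds}
\subsection{Notation and preliminary estimates}
Put $h=N^{-\nu}$, so that $hN=N^{2H/(2H+1)}$. By Jensen's inequality we may decrease $q$ so that $q\le2$ and $\beta:=qH\in(1-\nu,1]$. Since $c$ is bounded,
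\begin{equation}\label{holder}
\E|c_t-c_s|^2\le C|t-s|^\beta,\qquad hN\Delta^\beta\to0 .
\end{equation}
We continue the model and the observations past time $1$, with $\mu=0$ and $c=c_1$, whenever a last stretch or window has to be completed. Note that $W$ is also a Brownian motion in the filtration $\mathcal F_t\vee\sigma(L)$.

It is useful to treat several losses together. For a continuous $w>0$ on $\KK$, take $\varphi$ with $\varphi''=w$ and set
\[
\Lambda_w(c,a)=\varphi(c)-\varphi(a)-\varphi'(a)(c-a),\qquad
R_n^w(a)=hN\,\E\int_0^1\Lambda_w(c_t,a_t)\,dt.
\]
The case $w=2$ is squared error. The loss $\Lambda_w$ is linear in $w$ and comparable to $(c-a)^2$, and its expectation is minimized by the conditional mean. Constants $C_0$ depend only on $\KK$ and $w$. Constants $C$ may also depend on the model and on $m$. For $\delta\in(0,1]$,
\begin{equation}\label{triangle}
\Lambda_w(c,a)\le(1+\delta)\Lambda_w(c',a)+C_0\delta^{-1}(c-c')^2,
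\end{equation}
because $\Lambda_w(c,a)=\Lambda_w(c',a)+\Lambda_w(c,c')+(c-c')(\varphi'(c')-\varphi'(a))$. By \eqref{holder} and \eqref{triangle}, moving the time argument of $c$ by $O(\Delta)$ changes $R_n^w$ by a factor $1+o(1)$ and a term $o(1)$. We use this to pass between sums and integrals.

Define
\[
\iota(c)=\frac12\int_0^\infty\frac{dx}{(c+\pi^2x^2)^2}=\frac1{8c^{3/2}},\qquad
\iota_m(c)=\frac1{2m}\sum_{j=1}^{m^2}\frac1{(c+\pi^2j^2/m^2)^2},
\]
and $x_m=\frac m{m+1}\min_\KK\iota_m/\iota$. Comparing the sum with the integral gives $1-C_0/m\le x_m\le1$. Finally, let
\[
\mathcal J^w=\kappa\,\E\int_0^1\frac{w(c_t)}{\iota(c_t)}\big(\iota(c_t)\lambda_t^2\big)^\nu dt,\qquad\mathcal J=\mathcal J^\iota .
\]
Thus $\mathcal R$ equals $\mathcal J^w$ for $w=2$. We have $\kappa>0$ because $V$ is not deterministic. Its finiteness is proved in Appendix B.

We use the chain rule and data processing inequality for mutual information, its lower semicontinuity under weak convergence, and its continuity along increasing $\sigma$-fields. In particular, $\mathcal I$ is nondecreasing and lower semicontinuous. We also use the entropy inequality
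\begin{equation}\label{DV}
\int f\,dP\le\KL(P\|Q)+\log\int e^f\,dQ .
\end{equation}

The ball $\mathcal A_\varrho=\{\|A\|_*\le\varrho\}$ has an $\varepsilon$-net in $L^2[0,1]$ of log-cardinality
\begin{equation}\label{net}
O\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big).
\end{equation}
Indeed, $\int_0^{x}A^2\le x\varrho^2$, so only $O(\log(1/\varepsilon))$ intervals $[2^{-j-1},2^{-j}]$ matter. Rescaled to $[1/2,1]$, the restriction of $A$ to each of them lies in a fixed Sobolev ball of order two, whose entropy is $O(\varepsilon^{-1/2})$ \citep{BS}.

\subsection{Freezing the volatility on a stretch}
Fix $m$. Let $s_k=km\Delta$ and $c_k^n=c_{s_k}$. Define $\tilde X_0=0$, $\tilde X_{k+1}=X_{s_k}+\sqrt{c_k^n}\,(W_{s_{k+1}}-W_{s_k})$, and
\[
D_k=\Big(\tilde X_{k+1}-\tilde X_k,\ (Y_{kmr+i}-\tilde X_k)_{1\le i\le mr}\Big),\qquad
\mathcal G_k=\mathcal F_{s_k}\vee\sigma(L)\vee\sigma(\epsilon_i:i\le kmr).
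\]
The vectors $D_{<k}=(D_l)_{l<k}$ are $\mathcal G_k$-measurable and determine the observations up to $s_k$. Let $\mathcal P_k$ be the conditional law of $D_k$ given $\mathcal G_k$. Let $P_a$ be the law of $\big(\sqrt aW_{m\Delta},(\sqrt aW_{i/n}+\epsilon_i)_{i\le mr}\big)$.

\begin{lemma}\label{freeze}
\begin{enumerate}
\item[\rm(a)] $e_n:=\sum_k\E\,\KL(\mathcal P_k\|P_{c_k^n})=o(1/h)$.
\item[\rm(b)] For large $n$, all $a,c\in\KK$ and $0<\delta\le1/C_0$,
\[
\KL(P_c\|P_a)\le(m+C_0)\Lambda_\iota(c,a),\quad
\log\int\Big(\frac{dP_c}{dP_a}\Big)^\delta dP_c\le\delta(1+C_0\delta)\KL(P_c\|P_a).
\]
Under $P_c$, the $y_j$, $1\le j<mr$, are independent $\mathcal N(0,c+g_j)$, and $y_2$ is independent of the first coordinate.
\item[\rm(c)] For $\omega$ in a countable set satisfying \eqref{kraft}, let $\psi_k^\omega(\cdot)$ be $\mathcal G_k$-measurable random functions with $\int e^{\psi_k^\omega}dP_{c_k^n}\le1$. Then, for any random $\omega$, adapted or not,
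\[
\E\sum_k\psi_k^\omega(D_k)\le\E|\omega|+e_n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract $i/(mr)$ times the first coordinate from the $i$th remaining coordinate, and call the results residuals.

(a) The first coordinate of $D_k$ is $\sqrt{c_k^n}(W_{s_{k+1}}-W_{s_k})+e$, where $e=X_{s_k}-\tilde X_k$ is $\mathcal G_k$-measurable. The $i$th residual is the sum of $\sqrt{c_k^n}$ times the Brownian bridge of $W$, the noise, and
\[
v_i=\Big(1-\frac i{mr}\Big)e+X_{s_k+i/n}-X_{s_k}-\sqrt{c_k^n}\,(W_{s_k+i/n}-W_{s_k}).
\]
By \eqref{holder}, $\E e^2+\E v_i^2\le C\Delta^{1+\beta}$. The bridge is independent of the increment of $W$. Given both, the residuals have a mixture of shifted noise distributions. The chain rule, convexity and data processing therefore give
\[
\E\,\KL(\mathcal P_k\|P_{c_k^n})\le\frac{C\,\E e^2}{\Delta}+\frac1{2\gamma_n}\sum_i\E v_i^2\le C\Delta^\beta,
\]
because $r\Delta\le\gamma_n$. There are $O(N)$ stretches, so (a) follows from \eqref{holder}.

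(b) Let $\mathbf T$ be the tridiagonal matrix of size $mr-1$ with entries $-1,2,-1$. Its eigenvectors are the sine vectors defining $y_j$, with eigenvalues $g_j/(n\gamma_n)$. Under $P_c$ the increments of the observations have covariance $(c/n)\mathrm{Id}+\gamma_n\mathbf T$, which gives the law of the $y_j$. The claim on $y_2$ follows from $\sum_i\sin(2\pi i/(mr))=0$.

The first coordinate, the vector of the first $mr-1$ residuals, and the last residual are independent. Their covariances are $cm\Delta$, $(c/n)\mathbf T^{-1}+\gamma_n\mathrm{Id}$ and $\gamma_n$. Hence, with $g_0=0$ and variables $\mathsf z_j$ that are independent standard normal under $P_c$,
\begin{gather*}
\log\frac{dP_c}{dP_a}=\KL(P_c\|P_a)+\frac12\sum_{j=0}^{mr-1}\frac{c-a}{a+g_j}(\mathsf z_j^2-1),\\
\KL(P_c\|P_a)=\int_a^c(c-x)\,\frac12\sum_{j=0}^{mr-1}(x+g_j)^{-2}\,dx .
\end{gather*}
We have $g_j\to\pi^2j^2/m^2$ and $g_j\ge4j^2/m^2$. So, for large $n$, half the last sum is at most $(m+C_0)\iota(x)$ on $\KK$. This proves the first inequality. The second follows from $\log\E e^{x(\mathsf z_j^2-1)}\le2x^2$ for $|x|\le1/4$.

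(c) Let $\Upsilon=\sum_k\log(d\mathcal P_k/dP_{c_k^n})(D_k)$. For fixed $\omega$, successive conditioning gives $\E\exp(\sum_k\psi_k^\omega(D_k)-\Upsilon)\le1$. By \eqref{kraft}, $\E\exp(\sum_k\psi_k^\omega(D_k)-|\omega|-\Upsilon)\le1$ for any random $\omega$. Apply Jensen's inequality and $\E\Upsilon=e_n$.
\end{proof}

For $m=1$, part (b) shows that the block statistic $T=y_2^2-g_2$ satisfies
\begin{equation}\label{mgf}
\log\int e^{x(T-c)}\,dP_c\le C_0x^2,\qquad|x|\le1/C_0 .
\end{equation}

\subsection{The limit on a window}
Fix integers $m\le m'$ and $d$, and a number $M>0$. Divide time into periods of $m'$ blocks, each containing a stretch of $m$ blocks in the same position. Take windows of length $b\sim Mh$, each made of $d$ equal subwindows that are unions of periods. Define $\tau,\hat X,\hat Z$ from these stretches as in Section \ref{sec22}, which is the case $m'=m+1$.

Let $0\le u_1<u_2\le1$ and let $\Omega_0\in\mathcal F_{u_1}$ have positive probability. Let $\mathsf t$ be an independent uniform time in $[u_1,u_2]$, and let $t$ be the left end of the window containing it. Set $z=\lfloor c_t/\tau\rfloor$ and
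\[
\xi_t=(c_t,\zeta_t,\lambda_t),\qquad\vartheta^n_u=\frac{c_{t+bu}}\tau-z,\qquad
\chi^n=\frac{c_t}\tau-z+\frac{b^H}\tau A^{t,b}.
\]
We write $[U]_d$ for the vector of increments of a process $U$ on the grid $\{l/d\}$.

\begin{lemma}\label{local}
Under $\PP(\cdot\mid\Omega_0)$, the sequence $(\xi_t,\chi^n,V^{t,b},\vartheta^n,\hat X,\hat Z)$ is tight, and each of its limits has the form $(\xi,\chi,V,\vartheta,[X^*]_d,[Z^*]_d)$. Here $\xi=(c,\zeta,\lambda)$ has the law of $\xi_{\mathsf t}$, and
\begin{equation}\label{limit}
\begin{gathered}
\vartheta=\chi+M^{H+1/2}(\zeta G^*+\lambda V),\qquad G^*_u=\int_0^u(u-v)^{H-1/2}dW^*_v,\\
X^*=\sqrt c\,W^*,\qquad dZ^*_u=\vartheta_u\,du+\Big(\frac m{m'}\iota_m(c)\Big)^{-1/2}dB^*_u .
\end{gathered}
\end{equation}
The processes $W^*,B^*$ are Brownian motions, and $(\xi,\chi)$, $V$, $W^*$, $B^*$ are independent. Any $\mathcal F_t$-measurable index with values in a fixed finite set may be appended to $(\xi_t,\chi^n)$.
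\end{lemma}

\begin{proof}
We have $b^H/\tau\to M^{H+1/2}$, and $\xi_t\to\xi_{\mathsf t}$ almost surely. The sequence $\chi^n$ is tight by \eqref{net}. Also, $V^{t,b}$ is independent of $\mathsf t$ and $\mathcal F_t$. By \eqref{holder}, $\Delta=o(b)$ and $\gamma_n/r=O(\Delta)$, we have $\hat X=\sqrt{c_t}\,[W^{t,b}]_d+o_P(1)$.

On a stretch starting at $s$, replace $X$ by $X_s+\sqrt{c_s}(W-W_s)$, and let $S^0$ be the resulting value of $S(a)$. Each $y_j$ changes by $O(\Delta^{\beta/2})$ in $L^2$, so $S(a)-S^0=O(\Delta^{\beta/2})$ in $L^1$. The difference between $c_s$ and the mean of $c$ over the period has the same order. Since $\Delta^{\beta/2}=o(\tau)$,
\[
\hat Z_l=\int_{(l-1)/d}^{l/d}\vartheta^n_u\,du+\frac1{d\tau}\,\mathrm{mean}(S^0-c_s)+o_P(1).
\]
The mean is over $(1+o(1))/(dm'\tau^2)$ stretches, and its terms are martingale differences. Replacing $c_s$ by $c_t$ in each of them, including inside $S^0$, changes it by a martingale difference of variance $O(b^\beta)$. This has a negligible effect.

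After this replacement, condition on $\mathsf t$, $\mathcal F_t$ and $L$. The terms become i.i.d.\ centered quadratic forms in Gaussian variables, with bounded fourth moments and variance $(m\iota_m(c_t))^{-1}+o(1)$. By parity they are uncorrelated with the increments of $W$. The functional central limit theorem gives the joint limit $(W^*,B^*)$, independent of the conditioning variables. Finally, $G^{t,b}$ is a fixed measurable function of $W^{t,b}$, whose law does not depend on $n$. By Lusin's theorem it converges jointly with the rest. Now use \eqref{tangent}.
\end{proof}

\subsection{Adding fictitious observations}
Return to the consecutive stretches $(s_k,s_{k+1}]$ and fix $p\in\mathbb N$. For each multiple $k$ of $p$, draw $U_k\sim P_{c_k^n}$ using fresh independent randomness. For other $k$, let $U_k$ be empty. We also allow $p=\infty$, meaning that all $U_k$ are empty. Put $\tilde D_k=(D_k,U_k)$, $\tilde{\mathcal G}_k=\mathcal G_k\vee\sigma(U_{<k})$, and
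\[
j_k=\KL\big(\mathrm{Law}(\tilde D_k\mid\tilde{\mathcal G}_k)\,\big\|\,\mathrm{Law}(\tilde D_k\mid\tilde D_{<k})\big)\ge0,\qquad J_p=\sum_k\E j_k .
\]
This is a directed information in the sense of \cite{Massey}.

\begin{lemma}\label{info}
$\liminf_nhJ_p\ge\big(x_m(1+1/p)\big)^\nu\mathcal J$.
\end{lemma}

\begin{proof}
Write $x=x_m(1+1/p)$. Fix $u_1,u_2,\Omega_0,M,d$ as above, with subwindows made of a multiple of $pm$ blocks ($m$ blocks if $p=\infty$). All informations below are computed under $\PP(\cdot\mid\Omega_0)$.

Consider a window $(t,t+b]\subset[u_1,u_2]$. Let $\mathcal H$ be generated by $\mathcal F_t$ and the $\tilde D_k$ that precede the window. The conditional law minimizes expected relative entropy in the second argument. Hence, for $k$ in the window,
\[
\E(j_k\mid\Omega_0)\ge I(\tilde D_k;\tilde{\mathcal G}_k\mid\mathcal H,\tilde D_{<k})\ge I(\tilde D_k;V^{t,b}\mid\mathcal H,\tilde D_{<k}).
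\]
Since $V^{t,b}$ is independent of $\mathcal H$, the chain rule and data processing show that the sum over the window is at least
\[
I\big(V^{t,b};\,\xi_t,\chi^n,\hat X,\hat Z,\hat Z'\big).
\]
Here $\hat Z$ is computed from the $D_k$, with $m'=m$, and $\hat Z'$ from the $U_k$, with $m'=pm$.

The law of $V^{t,b}$ does not depend on $t$. So the average of these informations over windows is at least the information for a randomly chosen window. The proof of Lemma \ref{local} applies jointly to $\hat Z$ and $\hat Z'$, with independent limiting noises, and their precisions add up to $(1+1/p)\iota_m(c)\ge x\iota(c)$. We use lower semicontinuity as $n\to\infty$. In the limit $\chi$ can be subtracted, so the bound does not depend on the subsequence. We then let $d\to\infty$ along powers of two, after which $G^*$ can be subtracted as well. There are about $(u_2-u_1)/(Mh)$ windows, and we obtain
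\[
\liminf_nh\,\E\Big(1_{\Omega_0}\sum_{u_1\le s_k<u_2}j_k\Big)\ge\E\Big(1_{\Omega_0}\int_{u_1}^{u_2}\frac{\mathcal I\big(xM^{2H+1}\iota(c_t)\lambda_t^2\big)}M\,dt\Big).
\]
Summing over finite partitions gives
\[
\liminf_nhJ_p\ge\E\int_0^1M_t^{-1}\,\mathcal I\big(xM_t^{2H+1}\iota(c_t)\lambda_t^2\big)\,dt
\]
for every positive adapted step process $M_t$ with deterministic breakpoints and finitely many values. Given $s>0$, choose such processes converging almost everywhere on $\{\lambda_t\ne0\}$ to $(s/(x\iota(c_t)\lambda_t^2))^\nu$. Fatou's lemma yields the lower bound $s^{-\nu}\mathcal I(s)\,x^\nu\,\E\int_0^1(\iota(c_t)\lambda_t^2)^\nu dt$. Take the supremum over $s$.
\end{proof}

\begin{lemma}\label{lower}
We have $\liminf_nR_n^\iota(c^F)\ge\mathcal J$. If $\limsup_nR_n^\iota(c^F)\le\mathcal J<\infty$, then also $\liminf_nR_n^\iota(c^S)\ge\nu\mathcal J$.
\end{lemma}

\begin{proof}
Let $a_k=c^F_{s_k}$, a function of $D_{<k}$. By \eqref{DV} and Lemma \ref{freeze}(b), for small $\delta$,
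\[
J_\infty\le\sum_k\E\,\KL(\mathcal P_k\|P_{a_k})\le(1+C_0\delta)(m+C_0)\sum_k\E\Lambda_\iota(c_k^n,a_k)+(1+\delta^{-1})e_n .
\]
For $t\in[s_{k-1},s_k]$ we have $\E\Lambda_\iota(c_k^n,a_k)\le\E\Lambda_\iota(c_k^n,c_t^F)$. Letting $\delta\to0$ slowly,
\begin{equation}\label{JF}
hJ_\infty\le\big(1+C_0/m+o(1)\big)R_n^\iota(c^F)+o(1).
\end{equation}
Lemma \ref{info} and $m\to\infty$ give the first claim.

Let $\mathsf h$ denote differential entropy. The entropies below are finite, by Lemma \ref{freeze}(a) and finiteness of second moments. We have
\[
J_p=\mathsf h(D,U)-\sum_k\mathsf h(D_k\mid\mathcal G_k)-\sum_k\mathsf h(U_k\mid c_k^n),\qquad
J_\infty=\mathsf h(D)-\sum_k\mathsf h(D_k\mid\mathcal G_k).
\]
The smoother is a function of $D$. Therefore
\[
J_p-J_\infty=\mathsf h(U\mid D)-\sum_k\mathsf h(U_k\mid c_k^n)\le\sum_{k\in p\mathbb Z}\E\,\KL\big(P_{c_k^n}\,\big\|\,P_{c^S_{s_k}}\big).
\]
For $t\in[s_k,s_{k+p}\wedge1]$ we have $\E\Lambda_\iota(c_k^n,c^S_{s_k})\le\E\Lambda_\iota(c_k^n,c_t^S)$. It follows that
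\[
h(J_p-J_\infty)\le p^{-1}\big(1+C_0/m+o(1)\big)R_n^\iota(c^S)+o(1).
\]
Combine this with Lemma \ref{info} and \eqref{JF}, and let $m\to\infty$. We get
\[
\liminf_nR_n^\iota(c^S)\ge p\big((1+1/p)^\nu-1\big)\mathcal J .
\]
Let $p\to\infty$.
\end{proof}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}
In this appendix $D_k$, $\mathcal G_k$, $P_a$, $c_k^n$ and $e_n$ refer to single blocks. We extend the estimators to a general $w$. In \eqref{filter} and \eqref{smoother}, replace $(T-a)^2$ by
\[
\ell(T,a)=-\varphi(a)-\varphi'(a)(T-a),
\]
and define the one-sided estimate $\hat a_k$ by $\varphi'(\hat a_k)=\sum_\omega\pi_k(\omega)\varphi'(a_k^\omega)$. For $w=2$ the estimators are unchanged.

Step 1 compares $\hat c^F$ with any causal program. Step 2 constructs short and accurate programs. Step 3 compares $\hat c^{S,m}$ with any program of order $m$, and Step 4 concludes. The programs used for comparison are random and may depend on the entire unobserved path.

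\subsection*{Step 1}
\begin{lemma}\label{oracleF}
Let $0<\theta\le1/C_0$. For all small $\delta>0$ and any random causal programs $\omega_n$,
\[
\limsup_nR_n^w(\hat c^F)\le(1+C_0\delta)\limsup_nR_n^w(a^{\omega_n})+C_0\delta^{-1}\limsup_nh\E|\omega_n| .
\]
\end{lemma}

\begin{proof}
Let
\[
\psi_k=\log\sum_\omega\pi_k(\omega)\exp\big(\theta\ell(T_k,\hat a_k)-\theta\ell(T_k,a_k^\omega)\big),\qquad y^\omega=\varphi'(a_k^\omega)-\varphi'(\hat a_k).
\]
As a function of $\varphi'(a)$, the loss $\ell(c,a)$ has first derivative $a-c$ and second derivative $1/w(a)$. With \eqref{mgf}, this gives
\[
\int e^{\psi_k}dP_{c_k^n}\le\sum_\omega\pi_k(\omega)\exp\Big(\theta(c_k^n-\hat a_k)y^\omega-\frac{\theta(y^\omega)^2}{2\max w}+C_0\theta^2(y^\omega)^2\Big).
\]
For small $\theta$ this is at most $1$, since $\sum_\omega\pi_k(\omega)y^\omega=0$ and $e^x\le1+x+x^2$ for $|x|\le1$. Lemma \ref{freeze}(c) gives $\E\sum_k\psi_k\le e_n$. On the other hand, the normalizing constants of the weights telescope, so that for every $\omega$,
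\[
\sum_k\psi_k\ge\theta\big(\mathcal L(\hat a)-\mathcal M(\hat a)-\mathcal L(a^\omega)+\mathcal M(a^\omega)\big)-|\omega|,
\]
where
\[
\mathcal L(a)=\sum_k\Lambda_w(c_k^n,a_k),\qquad\mathcal M(a)=\sum_k(T_k-c_k^n)\big(\varphi'(a_k)-\varphi'(c_k^n)\big).
\]
By \eqref{mgf} and Lemma \ref{freeze}(c) again,
\[
|\E\mathcal M(a^{\omega_n})|\le C_0\delta\,\E\mathcal L(a^{\omega_n})+(\E|\omega_n|+e_n)/\delta .
\]
The same bound holds for $\hat a$ without the term $\E|\omega_n|$. For $\delta\le\theta$ we conclude that
\[
(1-C_0\delta)\E\mathcal L(\hat a)\le(1+C_0\delta)\E\mathcal L(a^{\omega_n})+3(\E|\omega_n|+e_n)/\delta .
\]
Multiply by $h$.
\end{proof}

\subsection*{Step 2}
Given integers $m,d,M$, choose $n_0$ so that $b\sim Mh$. In each window use the level $z=\lfloor c_t/\tau\rfloor$, and define $\vartheta^n$ and $\chi^n$ as before. By Assumption \ref{A1} and Jensen's inequality, a level has expected code length at most $C\log(1+M)$, except the first, which costs $O(\log N)$.

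\begin{lemma}\label{patch}
Every window has a patch $f$ for which the code length of $f$ plus $\|\vartheta^n-f\|^2$ is at most $M\mathcal C$. The random variables $\mathcal C$ are uniformly integrable over all windows and all $M,n$ with $b/(Mh)\in[1/2,2]$.
\end{lemma}

\begin{proof}
We use the adaptive partition of \cite{BS}. Start from the $M$ closed intervals of length $1/M$ in $[0,1]$. Bisect an interval $I$ whenever $O_I:=|I|^{1/2}\,\mathrm{osc}_I\vartheta^n>1$. This stops because $\vartheta^n$ is bounded. On each final interval, let $f$ be the value of $\vartheta^n$ at the left end, rounded to $\sqrt M\,\mathbb Z$.

A final interval of length $2^{-j}/M$ contributes at most $4$ to $\|\vartheta^n-f\|^2$. The next value of $f/\sqrt M$ differs by at most $2^{j/2}+1$, so the interval costs $O(1+j)$ symbols. We may thus take
\[
\mathcal C=C+\frac CM\sum_{j\ge0}(1+j)\sum_{|I|=2^{-j}/M}1_{\{O_I>1\}}.
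\]
Assumption \ref{A1} gives $\PP(O_I>1)\le C2^{-jq(H+1/2)}$. The $j$th term of $\mathcal C$ is therefore bounded by $C(1+j)2^j$ and has mean at most $C(1+j)2^{-j(q(H+1/2)-1)}$. Since $q(H+1/2)>1$, the means are summable, which proves uniform integrability.
\end{proof}

Averaging over cells is a contraction in $L^2$, and $Nb\tau^2=1$. So the contribution of a patched window to $N\int\Lambda_w$ is at most $CM\mathcal C$, apart from terms whose total expectation is $O(N\Delta^\beta)=o(1/h)$. Take $m=d=M=1$ and patch every window. This program is causal, and its risk $R_n^w$ and normalized length $h\E|\omega_n|$ are bounded. Lemmas \ref{oracleF} and \ref{lower} then give
\begin{equation}\label{finite}
\mathcal J<\infty,\qquad\text{and hence}\qquad\kappa<\infty .
\end{equation}

For Step 3 we need a third kind of program. An \emph{informed} program is a causal program whose rules may also use, in every coordinate, the $d$ integrals of $V^{t,b}$ over the intervals $[(l-1)/d,l/d]$. It is coded in the same way. Its output on block $k$ is a function of $L$ and of the training blocks before $k$.

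Fix $m$ and $x\in(0,x_m)$. For causal, unrestricted and informed programs, respectively, define
\[
\mathcal S(s)=\frac{\mathcal I(s)}{x_m},\qquad\mathcal S(s)=\frac{\mathcal I(x_ms)-\mathcal I(xs)}{x_m-x},\qquad\mathcal S(s)=0,
\]
and let
\[
\mathcal S_M^w=\frac1M\,\E\int_0^1\frac{w(c_t)}{\iota(c_t)}\,\mathcal S\big(M^{2H+1}\iota(c_t)\lambda_t^2\big)\,dt .
\]
By \eqref{finite}, $\mathcal S_M^w$ is bounded in $M$.

\begin{lemma}\label{program}
Fix one of the three kinds of program, and $\eta>0$. For every sufficiently large integer $M$, there are random programs $\omega_n$ of that kind and of order $m$ such that
\[
\limsup_nh\E|\omega_n|\le\eta,\qquad\limsup_nR_n^w(a^{\omega_n})\le\mathcal S_M^w+\eta .
\]
\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$. In this proof $C$ may depend on $x$, but not on $\varepsilon$ or $M$. Choose $\varrho$ so that $\PP(\|V\|>\varrho)\le\varepsilon$ and $\PP(A^{t,b}\notin\mathcal A_\varrho)\le\varepsilon$ for all $t,b$.

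\emph{Estimation in the limit.} Consider \eqref{limit} with $m'=m+1$ and with $\xi$ and $\chi$ known. Put $s=M^{2H+1}\iota(c)\lambda^2$. We claim that there is an estimator $\hat\vartheta$ of the required kind, based on the paths $X^*,Z^*$, such that
\begin{equation}\label{bayes}
\E\Big(\frac{\iota(c)}2\|\vartheta-\hat\vartheta\|^2\,1_{\{\|V\|\le\varrho\}}\Bigm|\xi\Big)\le\mathcal S(s).
\end{equation}
In the informed case $V$ is available, and we take $\hat\vartheta=\vartheta$. Otherwise, subtract $\chi$ and the term in $G^*$, which is a causal function of $X^*$. What remains is $V$ in white noise, at a signal-to-noise ratio of at least $x_ms$. Use the causal or noncausal posterior mean of $V$ under the law of $V$ given $\{\|V\|\le\varrho\}$.

Let $\mathcal I_\varrho$ be the information function of this conditioned law, and let $\mathrm{cmmse}$ and $\mathrm{mmse}$ be its integrated causal and noncausal errors. Both errors are nonincreasing in the signal-to-noise ratio. As the conditioned signal has finite energy, the theorems of \cite{Duncan} and \cite{GSV} state that
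\[
\mathcal I_\varrho(y)=\frac y2\,\mathrm{cmmse}(y)=\frac12\int_0^y\mathrm{mmse}(y')\,dy'.
\]
For $0\le y'<y$, the difference $\mathcal I(y)-\mathcal I(y')$ is the information between $V$ and the observation at level $y$, given a degraded observation at level $y'$. Conditioning further on a function of $V$ cannot increase it. Hence
\[
\mathcal I(y)-\mathcal I(y')\ge\PP(\|V\|\le\varrho)\big(\mathcal I_\varrho(y)-\mathcal I_\varrho(y')\big).
\]
Taking $y=x_ms$, and $y'=0$ or $y'=xs$, proves \eqref{bayes}. Note that $\vartheta-\hat\vartheta$ does not depend on $\chi$.

\emph{The header.} By \eqref{net}, the set $[0,1]+2M^{H+1/2}\mathcal A_\varrho$ has an $\varepsilon$-net $\chi_1,\dots,\chi_K$ with
\[
\log K\le C_\varepsilon M^{3/4}\log(1+M).
\]
Let $\hat\vartheta_i$ be the estimator above for $\chi=\chi_i$, and let $\xi$ have the law of $\xi_{\mathsf t}$ with $\mathsf t$ uniform on $[0,1]$. There are an integer $d$ and rules $\Psi_i$ of the required kind such that, when $\chi=\chi_i$,
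\begin{equation}\label{approx}
\PP\big(\|\Psi_i(\xi,[X^*]_d,[Z^*]_d)-\hat\vartheta_i\|>\varepsilon\big)\le\varepsilon/K .
\end{equation}
Informed rules have the integrals of $V$ as further arguments. To construct the rules, average $\hat\vartheta_i$ over short dyadic intervals and delay it by one interval. This approximates it in $L^2[0,1]$ and preserves causality. By martingale convergence and the theorems of Lusin and Weierstrass, each of the finitely many values can be approximated in probability by a rational polynomial in the permitted variables on a finer dyadic grid. Take a common grid for all $i$.

Let $\hat\xi$ be $\xi$ sampled on a grid of mesh $1/\lceil\log N\rceil$ and rounded to the same precision. Then $\hat\xi_t-\xi_t\to0$ in probability for the window containing $\mathsf t$. The whole header has length $O(\log^2N)=o(1/h)$.

\emph{The body.} In each window let $i$ be the index of the net point nearest to $\chi^n$. Let $Q_n$ be the value of $N\int\Lambda_w$ over the window when rule $i$ is used. If $Q_n>M/\sqrt\varepsilon$, or if the window extends past time $1$, use the patch of Lemma \ref{patch} instead.

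Consider the window containing $\mathsf t$. On it, $c$ and the output of the rule are uniformly within $o_P(1)$ of $c_t$. Therefore
\[
Q_n\le\big(w(c_t)/2+o_P(1)\big)\|\vartheta^n-\Psi_i\|^2 .
\]
By Lemma \ref{local}, the right side converges in law along subsequences to $Q=\frac12w(c)\|\vartheta-\Psi_i\|^2$, and $\PP(\|\chi-\chi_i\|>\varepsilon)\le\varepsilon$.

Condition on $(\xi,\chi,i,V,W^*)$. If $\|\chi-\chi_i\|\le\varepsilon$, replacing $\chi$ by $\chi_i$ changes the law of $Z^*$ by at most $C\varepsilon$ in total variation, by the Cameron--Martin formula. Couple the two observations accordingly and apply \eqref{approx} with a union bound over $i$. Outside an event of probability $C\varepsilon$, we obtain
\[
Q\le(1+\varepsilon)Q^*+C\varepsilon,
\]
where $Q^*\ge0$ satisfies $\E Q^*\le M\mathcal S_M^w\le CM$ by \eqref{bayes}. Consequently,
\[
\limsup_n\PP\big(Q_n>M/\sqrt\varepsilon\big)\le C\sqrt\varepsilon,\qquad
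\limsup_n\E\big(Q_n\wedge(M/\sqrt\varepsilon)\big)\le M\big(\mathcal S_M^w+C\sqrt\varepsilon\big).
\]
Let $\varpi(y)$ be the supremum of $\E(\mathcal C1_E)$ over events $E$ with $\PP(E)\le y$ and over the variables of Lemma \ref{patch}, allowing a randomly chosen window. Then $\varpi(y)\to0$ as $y\to0$. Since there are about $1/(Mh)$ windows,
\begin{align*}
\limsup_nR_n^w(a^{\omega_n})&\le\mathcal S_M^w+C\sqrt\varepsilon+C\varpi(C\sqrt\varepsilon),\\
\limsup_nh\E|\omega_n|&\le C\,\frac{\log(1+M)+\log K}M+\varpi(C\sqrt\varepsilon).
\end{align*}
Choose $\varepsilon$ small and then $M$ large.
\end{proof}

\subsection*{Step 3}
Through the volatility, the training blocks depend on earlier validation blocks. The informed programs let us remove this dependence.

\begin{lemma}\label{oracleS}
Let $m\ge C_0$. For any random programs $\omega_n$ of order $m$,
\[
\limsup_nR_n^w(\hat c^{S,m})\le(1+C_0/m)\limsup_nR_n^w(a^{\omega_n})+C\limsup_nh\E|\omega_n| .
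\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. Let $\omega'$ be the informed program of order $m$ given by Lemma \ref{program}, and write $a'=a^{\omega'}$. Then
\begin{equation}\label{informed}
\limsup_nh\,\E\Big(|\omega'|+\sum_k(c_k^n-a_k')^2\Big)\le C\eta .
\end{equation}
Let $\mathbf P$ be the law of $(\omega',L,D)$. Define a measure $\mathbf Q$ of mass at most one as follows. Give each informed program $\omega'$ of order $m$ the weight $e^{-|\omega'|}$, and draw $L$ independently from its true law. Then draw $D_k\sim P_{a'_k}$ successively, where $a_k'$ is computed by running $\omega'$ on $L$ and the data already drawn.

Conditional probabilities of $\omega'$ are at most one, and $\mathsf h(D\mid L)\ge\sum_k\mathsf h(D_k\mid\mathcal G_k)$. Hence
\[
\KL(\mathbf P\|\mathbf Q)\le\E|\omega'|+e_n+\E\sum_k\log\frac{dP_{c_k^n}}{dP_{a_k'}}(D_k).
\]
For each fixed informed program, $a^\omega_k$ is $\mathcal G_k$-measurable. By Lemma \ref{freeze}(b), part (c) of that lemma applies to
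\[
\psi_k^\omega=\delta\log\frac{dP_{c_k^n}}{dP_{a_k^\omega}}-C(c_k^n-a_k^\omega)^2
\]
with a fixed small $\delta$. Together with \eqref{informed}, this gives
\begin{equation}\label{decouple}
\limsup_nh\,\KL(\mathbf P\|\mathbf Q)\le C\eta .
\end{equation}

Under $\mathbf Q$, condition on $\omega'$, $L$, all the $\tilde X_k$, and all training observations. This fixes $a'$ and the output of every program of order $m$. The conditional density of the validation observations is then a product over blocks. By the last statement of Lemma \ref{freeze}(b), the $T_k$, $k\in\mathcal V$, are conditionally independent, each with its law under $P_{a_k'}$. Define
\[
\mathcal L'(a)=\sum_{k\in\mathcal V}\Lambda_w(a_k',a_k),\qquad
\mathcal M'(a)=\sum_{k\in\mathcal V}(T_k-a_k')\big(\varphi'(a_k)-\varphi'(a_k')\big),
\]
and, with the supremum over programs of order $m$,
\[
\Xi=\sup_\omega\Big(|\mathcal M'(a^\omega)|-\frac{C_0}m\mathcal L'(a^\omega)-m|\omega|\Big)_+ .
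\]
For large $m$, \eqref{mgf} and \eqref{kraft} give $\int e^{\Xi/m}d\mathbf Q\le3$. By \eqref{DV} and \eqref{decouple}, it follows that, under the true law,
\[
\limsup_nh\,\E\Xi\le C\eta .
\]

Up to a term free of $\omega$, the criterion \eqref{smoother} equals $\mathcal L'(a^\omega)-\mathcal M'(a^\omega)+m|\omega|$. Its minimizer thus satisfies
\[
(1-C_0/m)\,\mathcal L'(\hat c^{S,m})\le(1+C_0/m)\,\mathcal L'(a^{\omega_n})+2m|\omega_n|+2\Xi .
\]
All the outputs are constant on cells, and each cell has one validation block. Multiply by $(m+1)h$, take expectations, and replace $a'$ by $c$ using \eqref{informed} and \eqref{triangle} with $\delta=1/m$. This gives the claim up to an additive term $C\eta$. Let $\eta\to0$.
\end{proof}

\subsection*{Step 4}
For real $M>0$, put
\[
\phi_M(t)=M^{-1}\mathcal I\big(M^{2H+1}\iota(c_t)\lambda_t^2\big)\le\phi(t):=\kappa\big(\iota(c_t)\lambda_t^2\big)^\nu .
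\]
Apply Lemma \ref{oracleF} to the causal programs of Lemma \ref{program}. Let $M\to\infty$, $\eta\to0$, $\delta\to0$ and $m\to\infty$, in this order. We obtain
\begin{equation}\label{upF}
\limsup_nR_n^w(c^F)\le\limsup_nR_n^w(\hat c^F)\le\liminf_{M\to\infty,\ M\in\mathbb N}\E\int_0^1\frac{w(c_t)}{\iota(c_t)}\phi_M(t)\,dt\le\mathcal J^w .
\end{equation}
For $w=\iota$, Lemma \ref{lower} forces equality throughout. Hence $R_n^\iota(c^F)\to\mathcal J$ and, because $\phi_M\le\phi$,
\begin{equation}\label{L1}
\phi_M\longrightarrow\phi\quad\text{in }L^1(dt\otimes d\PP).
\end{equation}
This holds first along integers, and then along the reals because $M\phi_M$ is nondecreasing in $M$. It implies the last statement of Theorem \ref{thm1}.

We have $M^{-1}\mathcal I(xM^{2H+1}\iota(c_t)\lambda_t^2)=x^\nu\phi_{Mx^\nu}(t)$. For unrestricted programs, \eqref{L1} therefore gives
\[
\mathcal S_M^w\longrightarrow\frac{x_m^\nu-x^\nu}{x_m-x}\,\mathcal J^w .
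\]
Apply Lemmas \ref{program} and \ref{oracleS}, and let $M\to\infty$, $\eta\to0$ and $x\uparrow x_m$. Since $x_m\ge1-C_0/m$, we get, for $m\ge C_0$,
\begin{equation}\label{upS}
\limsup_nR_n^w(\hat c^{S,m})\le(1+C_0/m)\,\nu\mathcal J^w .
\end{equation}
Letting $m\to\infty$ shows that $\limsup_nR_n^w(c^S)\le\nu\mathcal J^w$. With Lemma \ref{lower}, we conclude that $R_n^\iota(c^S)\to\nu\mathcal J$.

It remains to pass to squared error. Take $w=2$ and choose a constant $y$ such that $w'=y\iota-w>0$ on $\KK$. By linearity in the weight,
\[
\liminf_nR_n^w(c^S)=y\nu\mathcal J-\limsup_nR_n^{w'}(c^S)\ge\nu\big(y\mathcal J-\mathcal J^{w'}\big)=\nu\mathcal R .
\]
The same argument gives $\liminf_nR_n^w(c^F)\ge\mathcal R$. This proves Theorem \ref{thm1}. Theorem \ref{thm2} follows from \eqref{upF} and \eqref{upS} with $w=2$, since $\mathcal R>0$. \qed

\section{Proof of Corollary \ref{cor}}
A c\`adl\`ag process is almost surely continuous at $s$ for almost every $s$. We fix such an $s$ for the coefficients and let $(t,b)\to(s,0)$.

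(a) Assumption \ref{A1} holds with $q=2$ by Doob's inequality. Take $A=0$, $\zeta=\tilde\sigma\rho$ and $V_u^{t,b}=b^{-1/2}(L_{t+bu}-L_t)$. The drift and the error from freezing the coefficients are $o_P(\sqrt b)$. Jumps with $\bar\delta(z)>\varepsilon$ occur in the window with probability $O(b)$, and their compensator is $O(b)$. The remaining compensated jumps have second moment at most $b\int_{\{\bar\delta\le\varepsilon\}}\bar\delta^2d\Pi$. Letting $\varepsilon\to0$ verifies Assumption \ref{A2}.

(b) The Burkholder--Davis--Gundy inequality gives $\E|v_t-v_{t'}|^q\le C_q|t-t'|^{qH}$ for all $q\ge2$. Kolmogorov's criterion, with $qH>1$, yields Assumption \ref{A1}. Take $\zeta=F'(v)\tilde\sigma\rho$, define $V^{t,b}$ like $G^{t,b}$ with $L$ in place of $W$, and let
\[
A_u^{t,b}=F'(v_t)\,b^{-H}\int_0^t\big((t+bu-y)^{H-1/2}-(t-y)^{H-1/2}\big)\tilde\sigma_y\,d\widetilde W_y .
\]
This is smooth for $u>0$. The It\^o isometry gives $\E A_u^2\le Cu^{2H}$ and $\E(A_u'')^2\le Cu^{2H-4}$, so $\E\|A\|_*^2\le C$. The drift part of $v$ is H\"older of order $(H+1/2)\wedge1>H$. Freezing the coefficients costs $o_P(b^H)$, again by the isometry, and linearizing $F$ costs $O_P(b^{2H})$. This verifies Assumption \ref{A2}.

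In (a) and (b) the limit $V$ is Gaussian, so $\mathcal I(s)=\frac12\sum_k\log(1+s\mathsf e_k)$, where the $\mathsf e_k$ are the eigenvalues of its covariance operator. The singular values of Riemann--Liouville integration of order $a>0$ on $L^2[0,1]$ are asymptotic to $(\pi k)^{-a}$ \citep{Dostanic}. Hence $\mathsf e_k\sim\Gamma(H+1/2)^2(\pi k)^{-1/\nu}$, and
\[
\lim_{s\to\infty}s^{-\nu}\mathcal I(s)=\frac{\Gamma(H+1/2)^{2\nu}}{2\pi}\int_0^\infty\log(1+y^{-1/\nu})\,dy=\frac{\Gamma(H+1/2)^{2\nu}}{2\sin(\pi\nu)} .
\]
By Theorem \ref{thm1}, this is $\kappa$. It equals $1/2$ for $H=1/2$, which gives \eqref{sm}.

(c) Split the jumps of $L$ at size $b^{1/\alpha}$, and bound the small ones in $L^2$ and the large ones in $L^1$. For bounded predictable $f$, this gives
\[
\E\sup_{u\le b}\Big|\int_t^{t+u}f_y\,dL_y\Big|\le C\|f\|_\infty\,b^{1/\alpha}.
\]
So Assumption \ref{A1} holds with $q=1$, which exceeds $2/(2H+1)=2\alpha/(2+\alpha)$. Take $A=0$, $\zeta=0$ and $V_u^{t,b}=b^{-1/\alpha}(L_{t+bu}-L_t)$. Apply the same estimate to $f_y=\tilde\sigma_{y-}-\tilde\sigma_t$, stopped when $|\tilde\sigma_y-\tilde\sigma_t|$ first exceeds $\varepsilon$. It shows that freezing $\tilde\sigma$ costs $o_P(b^{1/\alpha})$. The drift and the error from linearizing $F$ are also $o_P(b^{1/\alpha})$. \qed

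\end{document}
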